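# Greedy Exploration Is Necessary and Sufficient for Actor-Dual-Critic Learning in Identical-Interest Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The actor-dual-critic dynamics of Donmez, Arslantas and Sayin let independent, payoff-based learners reach equilibrium in identical-interest stochastic games by means of $\epsilon$-greedy responses. We determine which exploration rules can take the place of $\epsilon$-greedy. Among all monotone rules, the dynamics converge in every such game if and only if the rule maximizes the estimated payoff over a fixed set of mixed actions. Softmax with a fixed *entropy* therefore works, and softmax with a fixed *temperature* does not. The failure is not a small bias. For every non-greedy rule, every positive discount factor and every small temperature $\tau$, we construct a game with $O(\log(1/\tau))$ states in which the values oscillate forever and the Nash gap keeps returning to a level independent of $\tau$. Adding each agent's own entropy bonus to its critic does not help.

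## 1 Introduction

An agent that observes only its own rewards has to explore. The two usual devices are $\epsilon$-greedy responses and smoothed responses such as softmax. In much of the theory of learning in games, the choice between them affects only a bias term. A smoothed response at temperature $\tau$ costs $O(\tau)$ in Nash gap in repeated identical-interest games [13, 14] and in zero-sum stochastic games [7, 18].

Donmez, Arslantas and Sayin [9] recently treated identical-interest *stochastic* games. Each of their agents has a fast critic for action values, an actor, and a slow critic for state values. Their proof rests on a sign condition: according to the fast critic, the actor's target is never worse than its current strategy. They note that $\epsilon$-greedy responses satisfy this condition and that smoothed responses need not. A smoothed response violates it by only $O(\tau)$, so one might expect the usual bias and nothing worse.

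### 1.1 Contributions

We ask whether the sign condition is needed by the dynamics or only by the proof:

> *Which exploration rules make actor-dual-critic dynamics converge in all identical-interest stochastic games?*

We answer this for all monotone rules, a class that contains regularized best responses and additive random-utility rules. No continuity is assumed.

*An exact characterization.* Convergence holds precisely for rules that are greedy over a fixed set of mixed actions, which are the rules satisfying the sign condition (Corollary 1). The answer is the same for every discount factor in $(0,1)$.

*A failure that does not shrink with the temperature.* For any other rule, the Nash gap can exceed a constant throughout infinitely many windows $[K,1.2K]$, however small $\tau$ is (Theorem 2). The games have exactly identical interests, a single controller, positive transition probabilities, and a number of agents independent of $\tau$. For softmax, three agents suffice.

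*No repair by local bonuses.* The failure persists if each agent adds an arbitrary bonus of order $\tau$ to its slow critic. A guarantee on the *logarithmic* time average of the gap does survive (Proposition 1).

### 1.2 Related Work

Our sufficiency proof adapts the quasi-monotonicity method of [3, 19, 9]. The main contribution is necessity.

The closest positive result for smoothed responses is due to Baudin and Laraki [4]. Their smooth fictitious play converges in identical-interest stochastic games when all agents add the *same* regularizer, such as the sum of everyone's entropies, to their value updates. This uses observations of the other agents' actions. Theorem 2 shows that in the payoff-based dynamics an agent's own entropy is no substitute. Logit-Q dynamics [10] use softmax within log-linear learning, which is a different architecture.

For a single agent, convergence is known under non-expansive value operators [15] and rank-based exploration [20]. Asadi and Littman [1] showed that the Boltzmann operator can have several fixed points and can destabilize SARSA. That operator is within $O(\tau)$ of the maximum, so those effects are confined to the scale of the temperature.

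For near-potential games, [6, 16] bound the limit sets of learning in terms of the distance to a potential game. Balcan, Blum and Mansour [5] showed that small adversarial cost perturbations can accumulate along best-response paths. Our games have neither misaligned rewards nor an adversary. The construction borrows the money pump of decision theory [8], the use of long forced best-response paths as in [17], and two textbook circuits, the relaxation oscillator and the twisted ring counter.

Sections 2 and 3 set up the games and the dynamics. Section 4 states the results and Section 5 proves them. Section 6 applies them to familiar rules, and Section 7 concludes.

**Notations.** Superscripts $i$ refer to agents, and $\mathbf 1$ is the all-ones vector. The simplex on $m$ actions is $\Delta_m$, and $\|\cdot\|$ is the maximum norm. In a recursion $y_{k+1}=y_k+c_k(\hat y_k-y_k)$ we call $\hat y_k$ the *target* of $y$.

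## 2 Stochastic Games

An identical-interest stochastic game has $n$ agents, finite sets $\mathcal S$ and $\mathcal A^i$ of states and actions, a transition kernel $p(s'\mid s,a)$, and a discount factor $\gamma\in(0,1)$. At stage $k$, agent $i$ receives a reward $r^i_k$ determined by $(s_k,a_k)$ and by independent noise with finite support. Its mean $r(s_k,a_k)$ is the same for all agents.

For a profile $\pi$ of Markov stationary strategies, the common value is
$$v_\pi(s)=\mathrm E_\pi\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\ \Big|\ s_0=s\Big].$$
The game has a *single controller* if $p$ depends on the joint action only through $a^1$.

## 3 Actor-Dual-Critic Dynamics with General Exploration

**Definition 1 (Exploration Rule).** An *exploration rule* is a map $\sigma:\mathbb R^m\to\Delta_m$ such that, for all $q,q'\in\mathbb R^m$ and $c\in\mathbb R$,
$$\sigma(q+c\mathbf 1)=\sigma(q),\qquad \inf_{q,a}\sigma_a(q)>0,\qquad (\sigma(q)-\sigma(q'))^T(q-q')\ge0 .$$
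Let $X$ be the closed convex hull of its range. The rule is *greedy* if
$$\sigma(q)\in\arg\max_{x\in X}x^Tq\quad\text{for all }q.$$
It is *regularized* if $\sigma(q)\in\arg\max_{x\in X}\{x^Tq+\psi(x)\}$ for all $q$, for some bounded concave $\psi:X\to[0,\infty)$.

The lower bound on probabilities keeps the importance weights below bounded. Any rule acquires it after mixing with the uniform distribution at an arbitrarily small rate $\epsilon$. Greediness says that $(\sigma(q)-x)^Tq\ge0$ for all $x\in X$, which is the sign condition of [9].

**Algorithm 1 (agent $i$, rule $\sigma^i$, temperature $\tau>0$).** Start at a stage $k_0\ge1$ with $q^i=0$, $v^i=0$ and $\pi^i(s)=\sigma^i(0)$. At stage $k$, play $a^i_k\sim\pi^i_k(s_k)$, observe $r^i_k$ and $s_{k+1}$, and set, for all $(s,a^i)$,
$$
\begin{aligned}
q^i_{k+1}(s,a^i)&=q^i_k(s,a^i)+\lambda_k\frac{\mathbb I\{(s,a^i)=(s_k,a^i_k)\}}{\pi^i_k(a^i\mid s)}\big(r^i_k+\gamma v^i_k(s_{k+1})-q^i_k(s,a^i)\big),\\
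\pi^i_{k+1}(s)&=\pi^i_k(s)+\alpha_k\big(\sigma^i(q^i_k(s,\cdot)/\tau)-\pi^i_k(s)\big),\\
v^i_{k+1}(s)&=v^i_k(s)+\beta_k\big(\pi^i_k(s)^Tq^i_k(s,\cdot)+b^i_k(s)-v^i_k(s)\big).
\end{aligned}
$$

The *bonus* $b^i_k(s)$ may be any function of the history with $|b^i_k(s)|\le\bar b\tau$. An example is $\tau$ times the entropy of $\pi^i_k(s)$. Bonuses are zero except in Theorem 2 and its proof.

The dynamics of [9] have $k_0=1$, no bonus, the $\epsilon$-greedy rule and uniform initial actors. A larger $k_0$ only makes the initial step sizes smaller. Note that $\pi^i_k(s)\in X^i$ at all stages.

## 4 Main Results

### 4.1 Effective Nash Gap and Assumptions

As in [9], we do not charge an agent for exploration that its rule forces on it. The *effective Nash gap* is
$$\mathrm{NG}_X(\pi)=\max_{i,s}\ \max_{\hat\pi^i:\mathcal S\to X^i}\big(v_{\hat\pi^i,\pi^{-i}}(s)-v_\pi(s)\big).$$
The ordinary Nash gap allows all deviations, so it is at least as large.

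**Assumption 1 (Step Sizes).** $\lambda_k=k^{-\rho_\lambda}$, $\alpha_k=k^{-\rho_\alpha}$ and $\beta_k=1/k$, where $\frac12<\rho_\lambda<\rho_\alpha<1$.

**Assumption 2 (Reachability).** All transition probabilities are positive.

The positive results use one more condition.

**Assumption 3.** $1-\rho_\alpha<\min\{\rho_\lambda/2,\ \rho_\alpha-\rho_\lambda,\ 1-\gamma\}$.

This holds whenever $\rho_\alpha$ is close to one. For $\gamma\le0.9$ it follows from the additional step-size assumption of [9]. The discount factor enters because the agents' slow critics approach each other through a recursion that contracts at rate $(1-\gamma)/k$. We do not use the faster decay stated in [9, Proposition 2].

### 4.2 The Characterization

**Theorem 1 (Greedy Rules).** *Let Assumptions 1–3 hold in an identical-interest stochastic game. Suppose the agents use greedy rules, possibly different ones, with any initial actors in the sets $X^i$. Then, almost surely, all $v^i_k$ and $v_{\pi_k}$ converge to a common limit, and $\mathrm{NG}_X(\pi_k)\to0$.*

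**Theorem 2 (Non-greedy Rules).** *Fix a non-greedy exploration rule $\sigma$ on $m$ actions, $\gamma\in(0,1)$ and $\bar b\ge0$. There are an integer $n$ and constants $c,\tau_0>0$ such that for every $\tau\le\tau_0$ there is an identical-interest game with the following properties.*

*The game has $n$ agents with $m$ actions each, at most $2\log_2(1/\tau)+6$ states, a single controller, and mean rewards in $[-1,1]$. It satisfies Assumption 2. If all agents run Algorithm 1 with $\sigma$ and $\tau$ under Assumption 1, then, with probability tending to one as $k_0\to\infty$:*

1. *each of $v^1_k$ and $v_{\pi_k}$ has a coordinate whose upper and lower limits differ by at least $c$;*
2. *for infinitely many $K$, we have $\mathrm{NG}_X(\pi_k)\ge c$ at all stages $K\le k\le1.2K$.*

*Without bonuses, this event has positive probability for every $k_0\ge1$.*

The gap in item 2 always occurs at the same initial state, so it does not depend on taking a maximum over $s$.

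**Corollary 1.** *Fix $\gamma$, $k_0$, and step sizes satisfying Assumptions 1 and 3. Let all agents use the exploration rule $\sigma$, and consider identical-interest games satisfying Assumption 2. The following are equivalent.*

1. *The rule $\sigma$ is greedy.*
2. *At temperature one, the slow critics converge almost surely in every game.*
3. *There is a function $\varepsilon(\tau)$, tending to zero as $\tau\to0$, such that $\limsup_k\mathrm{NG}_X(\pi_k)\le\varepsilon(\tau)$ almost surely in every game with $|r|\le1$.*

*Proof.* Combine Theorems 1 and 2. For item 2, dividing all rewards by $\tau$ turns temperature $\tau$ into temperature one. $\square$

By Theorem 2, even the arithmetic time average of the gap has an upper limit that is bounded below independently of $\tau$. The logarithmic average behaves differently.

**Proposition 1.** *Let Assumptions 1–3 hold in an identical-interest game, and let the agents use regularized rules. Put $\Psi=\tau\sum_i\sup\psi^i$. Then, almost surely,*
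$$\limsup_{K\to\infty}\frac1{\log K}\sum_{k=k_0}^K\frac{\mathrm{NG}_X(\pi_k)}k\le\frac{5|\mathcal S|\Psi}{(1-\gamma)^2}.$$

In the games of Theorem 2, regularized learners therefore reach a gap of $O(\tau\log(1/\tau))$ infinitely often, and each time they later return to a constant gap.

## 5 Convergence Analysis

Both directions use one probabilistic estimate. Define the exact local action values
$$\bar q^i_k(s,a^i)=\mathrm E_{a^{-i}\sim\pi_k^{-i}(s)}\Big[r(s,a)+\gamma\sum_{s'}p(s'\mid s,a)v^i_k(s')\Big].$$

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $0<\rho<\min\{\rho_\lambda/2,\rho_\alpha-\rho_\lambda\}$. The iterates are bounded by a deterministic constant independent of $k_0$. Almost surely,*
$$\max_i\|q^i_k-\bar q^i_k\|\le k^{-\rho}\tag{1}$$
*for all large $k$. Moreover, there is a deterministic $k_1\ge k_0$ such that, as $k_0\to\infty$, we have $\sum_{k_0\le k<k_1}\alpha_k\to0$ and the probability that (1) holds for all $k\ge k_1$ tends to one.*

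*Proof.* Once $\lambda_k$ is below the lower bound on action probabilities, all updates are convex combinations. The set $\{\|q^i\|\le B,\ \|v^i\|\le B+\bar b\tau\}$ is then invariant for every large $B$. Only boundedly many stages come earlier, so the iterates are bounded.

Fix $(i,s,a^i)$. Put $\delta_l=(\bar q^i_l-q^i_l)(s,a^i)$ and $I_l=\mathbb I\{s_l=s\}$. Conditioning on the history up to and including $s_l$ gives
$$\delta_{l+1}=(1-\lambda_lI_l)\delta_l+\lambda_l\xi_{l+1}+O(\alpha_l),$$
where $(\xi_l)$ is a bounded martingale difference sequence.

Choose $\theta>0$ with $\rho+\theta<\min\{\rho_\lambda/2,\rho_\alpha-\rho_\lambda\}$. Consider the window of $\lceil k^{\rho_\lambda+\theta}\rceil$ stages preceding $k$. Let $k_1$ be the first stage from which all these windows start at or after $k_0$. Then $\sum_{k_0\le k<k_1}\alpha_k=O(k_0^{\rho_\lambda+\theta-\rho_\alpha})\to0$.

Let $p_o$ be the smallest transition probability. By the Azuma–Hoeffding inequality, there is $c'>0$ such that the following hold outside an event of probability $O(ke^{-c'k^\theta})$:

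- $I_l=1$ for at least a fraction $p_o/2$ of the window;
- $\big|\sum_{t=l}^{k-1}\lambda_t\xi_{t+1}\big|\le k^{\theta-\rho_\lambda/2}$ for every $l$ in the window.

Unroll the recursion over the window. The weights $\prod_{l<t<k}(1-\lambda_tI_t)$ lie in $[0,1]$ and are nondecreasing in $l$. Summation by parts therefore gives
$$|\delta_k|\le O(e^{-p_ok^\theta/2})+k^{\theta-\rho_\lambda/2}+O(k^{\rho_\lambda+\theta-\rho_\alpha}),$$
which is at most $k^{-\rho}$ for large $k$. The exceptional probabilities are summable, and both claims follow. $\square$

### 5.1 Proof for Greedy and Regularized Rules

A greedy rule is regularized with $\psi=0$, so we begin with both cases together. Let $v_k$ be the slow critic computed without estimation error: $v_{k_0}=0$ and $v_{k+1}=v_k+\beta_kY_k$, where
$$Y_k(s)=\mathrm E_{a\sim\pi_k(s)}\Big[r(s,a)+\gamma\sum_{s'}p(s'\mid s,a)v_k(s')\Big]-v_k(s).$$

Choose $\rho$ strictly between the two sides of Assumption 3. By (1), for large $k$,
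$$\|v^i_{k+1}-v_{k+1}\|\le\Big(1-\frac{1-\gamma}k\Big)\|v^i_k-v_k\|+k^{-1-\rho}.$$
Since $\rho<1-\gamma$, this gives $\|v^i_k-v_k\|=O(k^{-\rho})$. Define $f^i_k$ like $\bar q^i_k$, with $v_k$ in place of $v^i_k$. Then $\|q^i_k-f^i_k\|=O(k^{-\rho})$.

Put $\phi^i_{k,s}(x)=x^Tf^i_k(s,\cdot)+\tau\psi^i(x)$ and
$$G_k(s)=\sum_i\Big(\max_{X^i}\phi^i_{k,s}-\phi^i_{k,s}(\pi^i_k(s))\Big)\ge0,\qquad Z_k(s)=Y_k(s)+\tau\sum_i\psi^i(\pi^i_k(s)).$$
Each actor's target maximizes $\phi^i_{k,s}$ up to $O(k^{-\rho})$. Expand the multilinear payoff to first order in $\alpha_k$, use the concavity of $\psi^i$, and then update $v_k$. This yields
$$Z_{k+1}(s)\ge Z_k(s)+\alpha_kG_k(s)+\beta_k\Big(\gamma\min_{s'}Y_k(s')-Y_k(s)\Big)-e_k,\tag{2}$$
where $0\le e_k=O(k^{-\rho_\alpha-\rho})$. Since $\rho_\alpha+\rho>1$, the error $e_k$ is summable and is $o(\beta_k)$.

After any unilateral deviation within $X^i$, the Bellman residual at $v_k$ is at most $Y_k+G_k+\Psi$. Hence
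$$\|v_{\pi_k}-v_k\|\le\frac{\|Y_k\|}{1-\gamma},\qquad \mathrm{NG}_X(\pi_k)\le\frac{2\|Y_k\|+\|G_k\|+\Psi}{1-\gamma}.\tag{3}$$

*Proof of Theorem 1.* Here $Z=Y$ and $\Psi=0$. Let $u_k=\max\{0,-\min_sY_k(s)\}$. By (2),
$$u_{k+1}\le(1-(1-\gamma)\beta_k)u_k+e_k,$$
so $\sum\beta_ku_k<\infty$. Since $v_k$ is bounded, it follows that $\sum\beta_k\|Y_k\|<\infty$. Thus $v_k$ converges.

Now (2) says that $Y_{k+1}(s)\ge Y_k(s)+\alpha_kG_k(s)$ up to a summable error. So $Y_k(s)$ converges, necessarily to zero, and $\sum\alpha_kG_k(s)<\infty$. Since also $|G_{k+1}(s)-G_k(s)|=O(\alpha_k)$ and $\sum\alpha_k=\infty$, we get $G_k\to0$. Apply (3). $\square$

*Proof of Proposition 1.* We have $Z_k-\Psi\le Y_k\le Z_k$. Thus (2) gives
$$\min Z_{k+1}\ge(1-(1-\gamma)\beta_k)\min Z_k-\gamma\Psi\beta_k-e_k,$$
and so $\liminf_k\min Y_k\ge-\Psi/(1-\gamma)$.

The partial sums of $\beta_kY_k(s)$ are bounded. The $\beta$-weighted average of $|Y_k(s)|$ therefore has upper limit at most $2\Psi/(1-\gamma)$. Summing (2) gives $\sum_{k\le K}\alpha_kG_k(s)=O(\log K)$. As $\beta_k/\alpha_k\to0$, the $\beta$-weighted average of $G_k(s)$ tends to zero. Sum over $s$ and apply (3). $\square$

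### 5.2 Proof for Non-greedy Rules

The game is a chain of modules. An *oscillator* turns the failure of the sign condition into a value oscillation of size $\Theta(\tau)$. Each of a series of *amplifiers* at least doubles the scale. A *readout* converts the final oscillation into a Nash gap.

#### 5.2.1 Reduction to Spins

Since $\sigma$ is not greedy, some $d$ satisfies $d^T\sigma(d)<\max_{x\in X}d^Tx$. Up to a multiple of $\mathbf 1$, write $d=t_*\chi$, where $t_*>0$ and $\chi^Tx$ ranges over exactly $[0,1]$ on $X$. Set
$$\varphi(t)=\chi^T\sigma(t\chi).$$

Monotonicity of $\sigma$ makes $\varphi$ nondecreasing. Comparing $t\chi$ with an arbitrary $q$ gives $\varphi(t)\ge\chi^T\sigma(q)-2\|q\|/t$ for $t>0$. Hence $\varphi(+\infty)=1$, and likewise $\varphi(-\infty)=0$. Since $\varphi(t_*)<1$, there are continuity points of $\varphi$ with
$$0<t_1<t_2,\qquad\varphi(t_1)<\varphi(t_2).\tag{4}$$
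Comparing $t\chi+e$ with $(t\pm\sqrt\delta)\chi$ shows that, for $\|e\|\le\delta$,
$$\varphi(t-\sqrt\delta)-2\sqrt\delta\le\chi^T\sigma(t\chi+e)\le\varphi(t+\sqrt\delta)+2\sqrt\delta.\tag{5}$$

Let $\zeta=\pm(2\chi-\mathbf 1)$, with the sign chosen so that $\zeta^T\sigma(0)\le0$. The *spin* of agent $i$ at state $s$ is $\zeta^T\pi^i(s)\in[-1,1]$. We specify rewards as multilinear functions of spins. The reward of a pure profile is obtained by substituting $\zeta(a^i)$ for the spin of agent $i$, and similarly $\chi(a^i)$ for $\chi^T\pi^i(s)$. We write $x$ for the spin of agent 1 at the state under discussion.

#### 5.2.2 The Game

Put $g=\gamma/(4\|\zeta\|)$, so that $g\le1/4$. Constants are chosen in the following order, each large enough given the earlier ones:

1. a multiple $N\ge200/g$ of four, which fixes $\eta=N^{-2}$, $\Gamma=100/N$ and $\Lambda=g/\Gamma\ge2$;
2. a number $H\ge1$;
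3. an integer $M$.

None depends on $\tau$. There are $n=1+N+M$ agents: the controller, $N$ *ring agents*, and a *crowd* of $M$ agents.

The modules are $\ell=0,\dots,L+1$, where $L\ge2$ is chosen in Section 5.2.5. Their units are $h_0=H\tau$ and $h_\ell=\Lambda^{\ell-1}H\tau$ for $\ell\ge1$. Module $\ell$ has an active state $\ell^+$ and a reference state $\ell^-$. Write $\underline\ell=\max\{\ell-1,0\}$.

From $\ell^-$, the next state is uniform on $\mathcal S$ with probability $1/2$, and is $\underline\ell^+$ or $\underline\ell^-$ with probability $1/4$ each. From $\ell^+$ the law is the same, except that probability $\zeta(a^1)/(4\|\zeta\|)$ is moved from $\underline\ell^+$ to $\underline\ell^-$. Assumption 2 holds, and agent 1 is the only controller. The mean rewards are
$$r(\ell^+,\cdot)=h_\ell(R_\ell-10x),\qquad r(\ell^-,\cdot)=10h_{\ell+1}/g,$$
with $R_\ell$ given below. The realized reward is $2r$ or $0$ with equal probability.

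Define the *input* and the *stage payoff* of module $\ell$ by
$$w^\ell_k=\frac g{h_\ell}\big(v^1_k(\underline\ell^-)-v^1_k(\underline\ell^+)\big)-10,\qquad P_\ell=R_\ell+w^\ell x .$$
All inputs start at $-10$, and $w^0=w^1$. The *true input* $\bar w^\ell_k$ is defined in the same way from $v_{\pi_k}$.

The *field* of a spin is the partial derivative of $P_\ell$ with respect to that spin. Only agent 1 affects transitions. Hence an agent whose spin has field $f$ has $\bar q^i_k(\ell^+,\cdot)=h_\ell f\zeta$, up to a multiple of $\mathbf 1$.

We work on the event that (1) holds for all $k\ge k_1$. From here on the argument is deterministic. We write $o(1)$ for terms that vanish as $k_0\to\infty$, uniformly in $k$, with the game fixed. Up to stage $k_1$, actors and slow critics move by $o(1)$. Afterwards, subtracting the updates at $\ell^+$ and $\ell^-$ shows that, for large $H$,
$$\text{the target of }w^{\ell+1}\text{ is within }\eta\text{ of }-\Gamma_\ell P_\ell,\qquad \bar w^{\ell+1}=-\Gamma_\ell(R_\ell+\bar w^\ell x).\tag{6}$$
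Here $\Gamma_0=g$ and $\Gamma_\ell=\Gamma$ for $\ell\ge1$. The second formula is the Bellman equation. Bonuses enter only the first, where they contribute at most $\bar b/(2H)$.

Call $\sum\alpha_k$ *actor time* and $\sum\beta_k$ *critic time*. Something happens *quickly* if it happens within an actor time bounded independently of $k_0$ and of the current stage. Inputs move by $o(1)$ in such a period.

A spin is *at* $\pm1$ if it is within $2\eta$ of that value. For large $H$, (5) shows that a field of at least $\eta$ puts the spin's target in $[1-\eta,1]$. This gives the following property and its mirror image.

**(S)** *While its field is at least $\eta$, a spin keeps any lower bound not exceeding $1-\eta$, and is quickly at $+1$.*

The next fact prevents two spins from lingering near a mixed equilibrium.

**Proposition 3.** *Let $0.1\le\delta\le1.1$, and let two spins satisfy $x\ge1-\delta$ and $y\ge-1/2$ at some stage. Suppose that afterwards the field of $x$ is at least $\eta$ whenever $y\ge-0.7$, and the field of $y$ is at least $\eta$ whenever $x\ge1-0.65\delta$. Then both spins are quickly at $+1$, and $x\ge1-\delta$ on the way.*

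*Proof.* Wait until the product of the factors $1-\alpha_k$ first falls below $0.62$. It is then still at least $0.61$, so $y\ge-1+0.61/2>-0.7$ throughout the wait. Thus $x$ keeps its lower bound, and at the end $1-x\le0.62\delta+\eta\le0.65\delta$. From then on, (S) preserves $x\ge1-0.65\delta$ and $y\ge-0.7$, and brings both spins to $+1$. $\square$

We say that an input $w$ *swings* if the following hold after a quick start-up period:

- $|w_k|\le11$, $|\bar w_k|\le50$ and $|w_{k+1}-w_k|\le50\beta_k$;
- there are stages $T_0<T_1<\cdots$ such that $w\le1$ up to $T_0$, and on each *phase* $[T_j,T_{j+1}]$ the quantity $(-1)^jw$ is at least $-1$ and reaches $4$.

Since $|w_{T_j}|\le1$, each phase has critic time at least $1/10$.

#### 5.2.3 The Oscillator

The idea is that one agent slightly changes the stakes of every member of the crowd. The crowd's errors respond, and this changes the common reward at first order. The agent's own incentive changes only at second order.

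Let $y$ be the spin of the first ring agent at $0^+$. Give the crowd equally spaced stakes $t^1,\dots,t^M$ in $[t_1,t_2]$. For $j=0,1$ define
$$A_j=\frac1M\sum_{i\in\text{crowd}}(t^i)^j\,\chi^T\pi^i(0^+),\qquad F_j(u)=\frac1{t_2-t_1}\int_{t_1}^{t_2}t^j\varphi(t+u)\,dt .$$
Both $F_j$ are continuous. By (4), $F_1$ is differentiable at zero, with
$$\kappa:=F_1'(0)=\frac{t_2\varphi(t_2)-t_1\varphi(t_1)-\int_{t_1}^{t_2}\varphi}{t_2-t_1}\ge\frac{t_1(\varphi(t_2)-\varphi(t_1))}{t_2-t_1}>0 .$$
This is the step that requires a non-greedy rule. Put $\nu=30H/(g\kappa M)$ and
$$R_0=6xy+\frac MH\Big(A_1-F_1(0)+\nu y\,(A_0-F_0(0))\Big)=6xy+\frac{30}g\tilde y+Dy,$$
where
$$\tilde y=\frac{A_1-F_1(0)}{\kappa\nu},\qquad D=\frac{30}{g\kappa}(A_0-F_0(0)).$$

**Proposition 4.** *The input $w=w^0=w^1$ swings.*

*Proof.* Crowd agent $i$ has exact action values $\tau(t^i+\nu y)\chi$, up to a multiple of $\mathbf 1$. The functions $t\mapsto t^j\varphi(t+u)$ have total variation on $[t_1,t_2]$ bounded uniformly in $u$. By (5) and Riemann summation, the target of $A_j$ is $F_j(\nu y)+O(1/M)+o(1)$.

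We have $1/(M\nu)=O(1/H)$, and $\nu\to0$ as $M\to\infty$. Taking $H$ and then $M$ large therefore puts the target of $\tilde y$ within $\eta$ of $y$, and the target of $D$ within $\eta$ of zero. Both variables move with step size $\alpha_k$. So, quickly and permanently, $|D|\le2\eta$ and $|\tilde y|\le1+2\eta$.

The fields of $x$ and $y$ are $6y+w$ and $6x+D$. Since $w$ starts at $-10$, first $x$ and then $y$ quickly reach $-1$. We arrive at a stage where
$$x,y\text{ are at }-1,\qquad\tilde y\le-0.49,\qquad-10.1\le w\le-4.9.\tag{7}$$

From any such stage, let $k'$ be the first later stage with $y\ge-1/2$. Until $k'$ we have $\tilde y\le-0.49$. While also $|w|\le10.1$, (6) bounds the target of $w$ below by
$$14.7-\tfrac14(16.1+2\eta)-\eta>10.5.$$
Thus $w$ increases. While $w\le5$, both spins stay at $-1$. If $w$ reaches $6.5$, then $x$ and subsequently $y$ rise quickly. Hence $k'$ is finite and $5\le w_{k'}\le6.6$.

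The spin $y$ has just crossed $-1/2$, so its field exceeded $-\eta$. Therefore $x_{k'}\ge-0.01$. Proposition 3 applies with $\delta=1.01$. Quickly, $x$ and $y$ are at $+1$ and $\tilde y\ge0.49$, while $w\in[4.9,6.7]$.

This is the mirror image of (7). All the bounds used are symmetric, so the process repeats forever. Let $T_0,T_1,\dots$ be the successive sign changes of $w$. The target of $w$ has magnitude at most $35$, which gives the increment bound. Finally, (6) gives $|\bar w|\le g|R_0|/(1-g)\le50$. $\square$

#### 5.2.4 The Amplifiers

An amplifier is a counter that advances once per phase of its input. A ratchet stops it from moving backward, even while its advance lowers the common reward. The small losses add up over $N/2$ phases.

For $1\le\ell\le L$, let $z_1,\dots,z_N$ be the spins of the ring agents at $\ell^+$. Extend them to all integer indices by $z_{i+N}=-z_i$. Set
$$R_\ell=-\sum_{i=1}^NJ_i(x)\frac{1-z_iz_{i+1}}2-\frac1{10}\sum_{i=1}^Nz_i,$$
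$$J_{2j}(x)=4+2(-1)^jx,\qquad J_{2j+1}(x)=24-20(-1)^jx .$$
The field of $z_i$ is $\frac12(J_{i-1}z_{i-1}+J_iz_{i+1})\pm0.1$, with the minus sign for $1\le i\le N$.

The module is in *position $j$* if $z_{2j+1},\dots,z_{2j+N}$ and $(-1)^jx$ are all at $-1$. Let $\mathrm{tri}$ be the even $N$-periodic function with $\mathrm{tri}(j)=-10+40j/N$ for $0\le j\le N/2$.

**Proposition 5.** *Suppose $w^\ell$ swings. Then the module is in position $j$ at stage $T_j$. Throughout phase $j$, the input $w^{\ell+1}$, its target, and $\bar w^{\ell+1}$ all equal $\mathrm{tri}(j)+O(1/N)$, with an absolute implied constant. Moreover, $w^{\ell+1}$ swings.*

*Proof.* Moving every spin by at most $2\eta$ changes fields and payoffs by $O(N\eta)=O(1/N)$. Every margin below is at least $0.05$, so for large $N$ we may ignore these errors when finding signs.

*Start-up.* Suppose that $x,z_1,\dots,z_N$ all equal some $z\in[-1,0]$. Since $\sum_{i=1}^NJ_i'=0$, the field of $x$ is $w^\ell-2z^2$. This is below $-9$, because $w^\ell=-10+o(1)$. The fields of $z_1$, of $z_N$, and of any other $z_i$ are respectively
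$$\tfrac12(J_1-J_0)z-0.1,\qquad\tfrac12(J_{-1}-J_0)z-0.1,\qquad\tfrac12(J_{i-1}+J_i)z-0.1 .$$
All are at most $-0.1$.

At stage $k_1$, every spin equals $\zeta^T\sigma(0)+o(1)$, and $\zeta^T\sigma(0)\le0$. By induction, all targets are within $\eta$ of $-1$, and all spins stay within $2\eta$ of a common value in $[-1,0]$. The module is quickly in position $0$.

*One phase.* Suppose the module is in position $j$ at $T_j$. Write
$$\tilde x=(-1)^jx,\qquad\omega=(-1)^jw^\ell\ge-1,\qquad y=z_{2j+1},\qquad y'=z_{2j+2}.$$
As long as the other ring spins stay in place, the fields are as follows, up to the term $\pm0.1$ for ring spins.

| Spin | Field |
|---|---|
| $\tilde x$ | $\omega+10+y+y'-10yy'$ |
| $y$ | $2+\tilde x+(12-10\tilde x)y'$ |
| $y'$ | $(12-10\tilde x)y-2+\tilde x$ |
| $z_{2j}$ (at $+1$) | $12+10\tilde x+(2+\tilde x)y$ |
| $z_{2j+3}$ (at $-1$) | $(2-\tilde x)y'-12-10\tilde x$ |

The fourth expression is always at least $1$. The fifth is at most $-2$ if $y'\le0$ or $\tilde x\ge0$. Every unlisted spin agrees with both neighbors, and its field has its own sign and magnitude at least $2.9$. So the other ring spins do stay in place, provided that $y'\le0$ or $\tilde x\ge0$. This condition is maintained inductively in what follows.

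Let $k'$ be the first stage of the phase with $y\ge-1/2$. Until then $y'$ stays at $-1$, and the fields of $\tilde x$ and $y$ are
$$\omega-2+11(1+y)\qquad\text{and}\qquad11\tilde x-10\pm0.1.\tag{8}$$
While $\omega\le1.9$, the module stays in position $j$. While $\omega\ge2.05$, first $\tilde x$ and then $y$ rise quickly. Consequently,
$$k'\text{ comes after }\omega\text{ first exceeds }1.9\text{ and before }\omega\text{ first exceeds }2.1.\tag{9}$$

Since $y$ has just crossed $-1/2$, (8) gives $\tilde x_{k'}\ge0.89$. We apply Proposition 3 with $\delta=0.11$.

- If $y\ge-0.7$, the field of $\tilde x$ is at least $0.3$. Indeed it is affine in $y'$, and equals $\omega+9+11y$ at $y'=-1$ and $\omega+11-9y$ at $y'=1$.
- If $\tilde x\ge1-0.65\delta$, the field of $y$ is at least $11\tilde x-10.1>0.1$.

So $\tilde x$ and $y$ are quickly at $+1$, with $\tilde x\ge0.89$ on the way. The field of $y'$ is then at least $0.9$, and $y'$ follows quickly.

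The module is now in position $j+1$. By the table, it stays there while $\omega\ge-1$, hence until $T_{j+1}$. The same observation with $j=-1$ keeps it in position $0$ until $T_0$.

*The output.* During phase $j$, all but three of the terms $(1-z_iz_{i+1})/2$ are $O(\eta)$. Also $\frac{10}N\sum_{i=1}^Nz_i=\mathrm{tri}(j)+O(1/N)$, $|w^\ell|\le11$ and $|\bar w^\ell|\le50$. Thus (6) gives the claim for $\bar w^{\ell+1}$ and for the target of $w^{\ell+1}$. The same computation before $T_0$ shows that $w^{\ell+1}=-10+O(1/N)$ there.

Let $E_j=|w^{\ell+1}_{T_j}-\mathrm{tri}(j)|$. Each phase has critic time at least $1/10$, so
$$E_{j+1}\le e^{-1/10}E_j+O(1/N).$$
Hence $E_j=O(1/N)$, and the bound extends to the whole phase by convexity. Finally, $w^{\ell+1}$ swings, with phase boundaries $T_{N/4+iN/2}$ for $i\ge0$. $\square$

By Propositions 4 and 5, all of $w^1,\dots,w^{L+1}$ swing.

#### 5.2.5 The Readout

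When the last amplifier changes position, its true value jumps and the slow critic lags behind. We place a decision threshold inside the jump. Set $R_{L+1}=(10-2\Gamma)x$ and
$$U=-\frac{w^{L+1}}\Gamma-\frac N{10}+4,$$
and define $\bar U$ likewise from $\bar w^{L+1}$. The controller's field at $(L+1)^+$ is $\Gamma(2-U)$. Computed with true values, it would be $\Gamma(2-\bar U)$. By (6), the target of $U$ is $P_L-N/10+4+O(1/N)$.

Take any phase $j$ of module $L$ with $j$ divisible by $N$, and let $k'$ be as in (9). Since $L\ge2$, Proposition 5 applies to the module feeding $w^L$. Thus $w^L$ and $\bar w^L$ follow a triangular wave within $O(1/N)$, and $w^L$ has increments $O(\beta_k/N)$. This wave is rising at $k'$, so (9) gives $1.85\le w^L_{k'}\le2.1$. For large $N$, both $w^L$ and $\bar w^L$ therefore lie in $[1.8,2.2]$ for critic time $\sqrt N$ on either side of $k'$.

In the part of this period before $k'$, put $u=(1+y)/2\in[0,1/4]$. Up to $O(1/N)$, the target of $U$ is
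$$\tilde x(w^L-2+2u)-20u(1-\tilde x)-0.2u\le0.7 .$$
Proposition 5 gives $U=O(1)$ in this phase. Hence $U_{k'}\le0.8$ for large $N$.

Quickly we reach a stage $K$ at which module $L$ is in position $j+1$, the readout spin is at $+1$, and $U\le0.9$. In this position, up to $O(1/N)$, the target of $U$ is $w^L+1.6$ and $\bar U=\bar w^L+1.6$. For $K\le k\le1.2K$ we obtain
$$\bar U_k\ge3.3,\qquad U_k\le3.9-3\,\frac{K-1}{k-1}\le1.5 .$$

Throughout these stages the readout spin stays at $+1$, although its true field is at most $-1.3\Gamma$. Let agent 1 deviate, at $(L+1)^+$ only, to a point of $X$ with spin $-1$. The one-step advantage is zero at all other states, and at this state it is at least
$$1.3\,(2-2\eta)\,\Gamma h_{L+1}\ge2gh_L .$$
By policy improvement, the value of this state rises by at least as much. Thus $\mathrm{NG}_X(\pi_k)\ge2gh_L$ on $[K,1.2K]$.

*Proof of Theorem 2.* The mean rewards at $0^+$ are $O(\tau)$. All others are bounded by $Ch_L$, where $C\ge1$ depends only on $\gamma$ and $\|\zeta\|$. Let $L$ be the largest integer with $Ch_L\le1$. For small $\tau$ we have $L\ge2$, and all mean rewards lie in $[-1,1]$. The number of states is $2L+4\le2\log_2(1/\tau)+6$.

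Item 2 holds with $c=2g/(C\Lambda)$. Both $w^{L+1}$ and $\bar w^{L+1}$ cross $[-9,9]$ infinitely often. The difference between the values of $L^-$ and $L^+$ therefore oscillates by at least $18h_{L+1}/g\ge2c$, which gives item 1. By Proposition 2, the event on which we have worked has probability tending to one.

Finally, suppose there is no bonus and $k_0$ is arbitrary. For any $k_0'>k_0$, with positive probability all realized rewards before stage $k_0'$ are zero. In that case $q=0$, $v=0$ and $\pi=\sigma(0)$ at stage $k_0'$, so the process continues as if it had started there. Take $k_0'$ large. $\square$

## 6 Illustrative Examples

*Rules that converge.* The $\epsilon$-greedy rule is greedy over a shrunken simplex. A rule that assigns fixed, decreasing, positive probabilities to the actions in order of rank is greedy over a permutohedron.

For a smooth example, let $X$ be the set of mixed actions with entropy at least $E$, where $\log(m-1)<E<\log m$. For nonconstant $q$, the maximizer of $x^Tq$ over $X$ is the softmax of $q$ at the temperature that makes its entropy equal to $E$. This is a statewise version of the temperature tuning in [12]. Theorem 1 covers all three rules, and teams that mix them.

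*Rules that do not.* For a greedy rule, $q^T\sigma(tq)$ does not depend on $t>0$. This excludes fixed-temperature softmax, probit, and Euclidean projection onto the simplex, each mixed with the uniform distribution. More generally, it excludes every nonconstant rule that is continuous at zero, and hence the classical smoothed best responses [11, 13]. Indeed, a greedy rule continuous at zero would make $\sigma(0)$ maximize every linear function over $X$, so $X$ would be a single point.

For softmax, the number of agents can be reduced.

**Corollary 2.** *For the rule $(1-\epsilon)\,\mathrm{softmax}+\epsilon\,\mathrm{uniform}$ with $0<\epsilon\le1/2$ and no bonus, Theorem 2 holds with three agents whose action sets do not depend on $\tau$. The constant $c$ can be chosen to depend only on $\gamma$.*

*Proof.* Build the game for $m=2$. Then $\|\zeta\|=1/(1-\epsilon)\in[1,2]$, so $N$, $C$ and $c$ can be chosen uniformly in $\epsilon$.

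Merge the agents into three groups with product action sets: the controller together with the crowd, the odd ring agents, and the even ring agents. No term of the rewards or transitions contains two members of one group. Hence each group's exact action values are a sum of functions of single coordinates, and all expectations depend only on coordinate marginals.

The softmax of such a sum is the product of the coordinate softmaxes. Each marginal of a group's target is therefore the binary rule's response to that coordinate's exact action values, up to $o(1)$ by (1). The marginals obey the recursions analyzed in Section 5.2, and the proof applies unchanged. $\square$

In particular, for small $\epsilon$ and arbitrarily small $\tau$, the Nash gap repeatedly exceeds the threshold $2\epsilon/(1-\gamma)^2$ that [9] gives for the $\epsilon$-greedy rule.

## 7 Concluding Remarks

Among monotone rules, the sign condition behind quasi-monotonicity exactly characterizes convergence of actor-dual-critic dynamics in identical-interest stochastic games. Exploration should be imposed as a constraint on the strategy. When it is traded against payoff instead, the team's exploration cost can rise and fall, and the slow critics can amplify this movement to a constant scale.

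Our examples depend on the temperature, and their constants are large. They rule out uniform guarantees but do not show that failure is typical. We have not determined whether two agents suffice, whether failure can have probability exactly one, or what happens for non-monotone rules.
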